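# THE COMPLEXITY EXPONENTS OF LOW-RANK NONCONVEX PROGRAMMING PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks how many convex subproblems are needed to minimize a fixed Lipschitz semialgebraic function of a few criteria to accuracy $\varepsilon$. Let $r\ge1$ be the largest number of concave directions of a level surface at its smooth points. We show that the possible exponents of $1/\varepsilon$ are exactly the real numbers $\theta\ge r/2$, where real coefficients are allowed and the number of criteria depends on $\theta$ and $r$. Transcendental exponents occur even with rational coefficients. Under the strong exponential time hypothesis, those that we construct are also the optimal exponents of the running time over explicitly given polytopes.

## 1. Introduction

Nonconvex problems whose objective depends on a few criteria have long been solved through families of convex subproblems [8]. An early case is due to Ishii, Nishida and Nanbu [6], who made the probability level in Kataoka's chance constrained model [7] a decision variable. Their objective has one concave direction, and their problem becomes convex when one scalar is fixed. They end by remarking that other forms of the objective might be harder.

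Exact minimization is NP-hard already with one concave direction [9, 11]. A natural measure of difficulty is therefore the number of convex subproblems needed for accuracy $\varepsilon$. Vavasis [13] obtained the order $\varepsilon^{-r/2}$ for a quadratic objective with $r$ negative eigenvalues. Schemes for more general objectives, such as that of Mittal and Schulz [10], have exponents which grow with the number of criteria. Basu and Oertel [1] treat nonconvex sets through the Helly number, but this is infinite once the boundary has a concave arc. These results do not tell whether the number of concave directions governs the optimal exponent, or which exponents can occur.

We answer both questions for Lipschitz semialgebraic objectives with $r\ge1$ concave directions. The exponent is at least $r/2$, and there is no other restriction if real coefficients and any finite number of criteria are allowed. For every real $\theta\ge r/2$, some such objective needs exactly the order $\varepsilon^{-\theta}$ of subproblems. Thus one concave direction permits arbitrarily large exponents. With rational coefficients, the exponent can be $\log4/\log6$.

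In our construction the criteria are moments. Outside a thin singular set, the objective is locally a minimum of convex functions over one scalar parameter, as in [6]. Along the singular set, three candidate points which nearly form an arithmetic progression have a better average. The candidates which survive this test can be as numerous as the points of a Cantor set, and no more. The relation between dimension and approximate progressions was studied by Fraser, Saito and Yu [3]. The main work here is to impose such a rule, with an exact threshold, by one semialgebraic function with one concave direction.

Section 2 formulates the problem, and Section 3 gives general bounds on the number of subproblems. Section 4 derives properties of moment vectors, from which Section 5 constructs the objective. Section 6 gives an algorithm for it. Section 7 proves matching lower bounds and the main results, Theorems 3 and 4. An example is given in Section 8, and Section 9 discusses limitations.

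## 2. Problem Formulation

Fix a box $B\subset\mathbb R^k$ and a Lipschitz function $W$ on $B$. We consider

$$\underline{\mathrm P(W)}:\quad\text{Minimize } W(y)\quad\text{subject to } y\in K,$$

where $K\subset B$ is nonempty, compact and convex. Typically $K=MS$, where $S$ is a polytope in any number of variables and the $k$ rows of $M$ are the criteria. The function $W$ is *semialgebraic* if its graph is a finite Boolean combination of polynomial inequalities.

An algorithm learns about $K$ by choosing a closed convex set $\Pi$ and a continuous convex function $\varphi$ on $\Pi$, and solving

$$\underline{\mathrm P(\Pi,\varphi)}:\quad\text{Minimize } \varphi(y)\quad\text{subject to } y\in K\cap\Pi .$$

This subproblem returns a minimizer or reports infeasibility. Let $N_W(\varepsilon)$ be the least number of subproblems with which a deterministic algorithm finds, for every $K$, a point $y\in K$ satisfying $W(y)\le\min_KW+\varepsilon$. The *exponent* of $W$ is

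$$\limsup_{\varepsilon\to0}\frac{\log N_W(\varepsilon)}{\log(1/\varepsilon)}.$$

Consider the interior points near which $W$ is $C^2$ and $\nabla W\neq0$. Let $r(W)$ be the largest number of negative eigenvalues of $\nabla^2W$, restricted to $(\nabla W)^\perp$, at such a point. This is the number of concave directions.

For instance, let $\mu$ and $\sigma$ be the mean and standard deviation of the cost, and let $\Phi$ be the standard normal distribution function. The objective of [6] is

$$W(\mu,\sigma)=\mu+\inf_{q>0}\{q\sigma-\lambda\Phi(q)\}.\tag{2.1}$$

For $0<\sigma<\lambda/\sqrt{2\pi}$ we have $\partial W/\partial\sigma=\sqrt{\log(\lambda^2/2\pi\sigma^2)}$. So $r(W)=1$ on any box in this range.

Throughout, $c$ and $C$ denote positive constants which may change from line to line. They do not depend on $K$ or $\varepsilon$.

## 3. Convex Subproblems

A function is *parametric at $y$ with form $\ell$* if near $y$ it equals $\min_i(\varphi_i-C\ell^2)$, where $\ell$ is a linear form and the $\varphi_i$ are finitely many convex functions. The maximum of two such functions with the same form is again one. A function is *parametric at $y$* if near $y$ it is a finite minimum of such functions, possibly with different forms. The name comes from the identity $-\ell^2=\min_q(q^2-2q\ell)$.

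The proofs of the next three properties are in Appendix 1. The first is the discretization of [13], and the second is a standard adversary argument.

**Property (i).** Let $W$ be parametric at every point of a compact set $Z$. Then $O(1+\varepsilon^{-1/2})$ subproblems yield, whenever $K$ meets $Z$, a point of $K$ with value at most $\min_{K\cap Z}W+\varepsilon$.

**Property (ii).** Let $v_1,\dots,v_n\in B$, and let $K_0$ be the convex hull of the points $(v_a+v_b)/2$, $a\ne b$. If $\min_{K_0}W>\max_aW(v_a)+\varepsilon$, then $N_W(\varepsilon)\ge n-1$.

**Property (iii).** If $r(W)=r\ge1$, then $N_W(\varepsilon)\ge c\,\varepsilon^{-r/2}$ for small $\varepsilon$.

By (i) and (iii), the objective (2.1) has exponent $1/2$ on the boxes just mentioned.

## 4. Properties of Moment Vectors

Fix $0<\beta\le1/6$ and put

$$\rho=\frac{\beta}{1-2\beta}\le\frac14,\qquad \delta=\frac{\log2}{\log(1/\beta)}.$$

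Three real numbers have two consecutive *gaps* $g\le g'$, a *spread* $g+g'$ and a *ratio* $g/g'$. A set is *$\rho$-sparse* if all its triples satisfy $g\le\rho g'$.

The Cantor set obtained by repeatedly keeping the two end intervals of relative length $\beta$ is $\rho$-sparse. Indeed, if the smallest construction interval containing three distinct points has length $u$, then

$$g\le\beta u,\qquad g'\ge(1-2\beta)u.\tag{4.1}$$

For $y\in\mathbb R^m$, let $E_y$ be the linear functional on polynomials of degree at most $m$ with $E_y1=1$ and $E_y\xi^l=y_l$. It need not come from a distribution. Define the *mean* $t$ and the *cumulants* $\kappa=(\kappa_2,\dots,\kappa_m)$ by

$$1+\sum_{l=1}^my_l\frac{u^l}{l!}\equiv\exp\Big(tu+\sum_{l=2}^m\kappa_l\frac{u^l}{l!}\Big)\pmod{u^{m+1}}.\tag{4.2}$$

The map $y\mapsto(t,\kappa)$ and its inverse are polynomial. The substitution $\xi\mapsto a+s\xi$ induces an affine map of $y$. It sends $t$ to $a+st$ and $\kappa$ to $s\circ\kappa=(s^l\kappa_l)_l$. A *cone* will mean a set invariant under $\kappa\mapsto s\circ\kappa$ for all $s>0$. Adding an independent centered normal variable increases $\kappa_2$ and changes no other cumulant.

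The moments of a triple are those of the uniform distribution on it. Let $H_\rho$ be the closure of the set of cumulant vectors of distributions with finite $\rho$-sparse support. It is a closed cone. The next properties are proved in Appendix 2.

**Property (iv).** Let $m\ge6$, and let $y^*$ be the moment vector of a triple $a_1<a_2<a_3$. A finitely supported distribution with moment vector $y$ near $y^*$ has a support point within $C\|y-y^*\|^{1/2}$ of each $a_i$. In particular, the cumulant vector of a triple with ratio greater than $\rho$ is outside $H_\rho$.

**Property (v).** For all sufficiently large $m$ the following holds. If $\kappa$ is zero or is the cumulant vector of a triple with ratio at least $\rho$, then $\kappa+(v,0,\dots,0)\notin H_\rho$ for every $v>0$.

**Property (vi).** Let $m\ge16$, and let $y^*$ be the moment vector of a triple with $a_2-a_1=\rho(a_3-a_2)>0$. Put $w=(1,-1-\rho,\rho)$. There is a polynomial $P$ of degree at most 16 with

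$$P(a_i)=0,\qquad P'(a_i)=w_i,\qquad P''(a_i)=-1,$$

such that $E_yP\ge-C\|y-y^*\|^2$ for all $y$ near $y^*$ whose cumulant vector is in $H_\rho$.

Note that $\sum w_i=\sum w_ia_i=0$. Hence $E_yP$ is stationary at $y^*$ under translation and dilation.

## 5. The Objective $F$

Fix an even $m\ge16$ satisfying (v), a positive multiple $p$ of $2\cdot m!$, and an integer $d\ge1$. A point $y\in\mathbb R^{md}$ consists of $d$ blocks, with means $t=(t_1,\dots,t_d)$ and cumulants $\kappa=(\kappa^1,\dots,\kappa^d)$. Functions of $\kappa$ are also regarded as functions of $y$, and convexity always refers to $y$. Put

$$|\kappa|=\Big(\sum_{j,l}(\kappa^j_l)^{p/l}\Big)^{1/p},\qquad \Sigma=\{|\kappa|=1\},\qquad z(\kappa)=|\kappa|^{-1}\circ\kappa .$$

The same notation is used for a single block. Let $V$ be the cone on which all $\kappa_2^j\ge0$ and all higher cumulants vanish.

A function is *homogeneous* if $f(s\circ\kappa)=s^pf(\kappa)$ for $s>0$. It is *regular* if it is homogeneous and semialgebraic, and if away from $\kappa=0$ it is $C^2$ with $\partial f/\partial\kappa_2^j<0$ for every $j$. For small rational $\eta_0>0$, an example is

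$$\omega=u|u|^{p/2-1}+\eta_0u|\kappa|^{p-2},\qquad u=-\sum_j\kappa_2^j.\tag{5.1}$$

Indeed, on $\Sigma$ the derivatives of the second term are negative where $|u|$ is small, and those of the first term dominate elsewhere.

We need two tools, which are proved in Appendix 3.

**Property (vii).** Let $T$ and $H$ be closed cones with $T\cap H=\{0\}$. Suppose that $T+V\subset T$ and that $\sum_j\kappa_2^j>0$ on $T\setminus\{0\}$. Then some regular function with rational coefficients is negative on $T\setminus\{0\}$ and positive on $H\setminus\{0\}$.

**Property (viii).** Let $f$ be regular and let $\eta'>0$. Take $\Lambda$ sufficiently large, and then a sufficiently dense finite set $\mathcal N\subset\Sigma$. The *correction*

$$\hat f=f+\Lambda|\kappa|^p\operatorname{dist}(z(\kappa),\mathcal N)^2$$

is parametric at every $y$ with $\kappa\ne0$. As its form we may take the differential at $y$ of $|\kappa|$, or that of $|\kappa^j|$ for any $j$ with $|\kappa^j|\ge\eta'|\kappa|$.

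A dense $\mathcal N$ also makes $\hat f-f\ge0$ arbitrarily small on $\Sigma$. We always choose it so that the signs obtained from (vii) are preserved.

A triple of points in $\mathbb R^d$ has a cumulant vector with one block for each coordinate. Call a coordinate *wide* if its spread is at least half of the largest spread. In one block, let $\kappa^+$ and $\kappa^-$ be the cumulant vectors with $|\kappa^\pm|=1$ of triples with ratio exactly $\rho$. The smaller gap is on the left for $\kappa^+$ and on the right for $\kappa^-$. For $\kappa\ne0$ put

$$\Delta(\kappa)=\min_{j:\ \kappa^j\ne0}\operatorname{dist}\big(z(\kappa^j),\{\kappa^+,\kappa^-\}\big).$$

**Theorem 1.** There is a homogeneous, locally Lipschitz, semialgebraic function $F$ with the following properties.

(a) $F$ is parametric at every $y$ with $\kappa\ne0$.

(b) If a triple in $\mathbb R^d$ has a wide coordinate with gaps $g>\rho g'$, then at its cumulant vector $F\le-c\,(g-\rho g')(g+g')^{p-1}$.

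(c) $F(\kappa)\ge c\,|\kappa|^p\Delta(\kappa)^2$ on $(H_\rho)^d\setminus\{0\}$.

If $\beta$ is rational, $F$ can be defined with rational coefficients.

**Proof.** **(The threshold)** We first work in one block. Take the triple of (vi) with mean zero and cumulants $\kappa^+$. Let $h(\kappa)$ be the value of $E_yP$ at $t=0$. At $\kappa^+$, both $h$ and its derivative along dilations vanish, and (4.2) gives $\partial h/\partial\kappa_2=\frac12E_yP''=-\frac12$.

For this triple, $\kappa_3=a_1a_2a_3\ne0$ and $\kappa_4=-\frac32\kappa_2^2\ne0$. Consider $\kappa_3^{p/3}$, $\kappa_4^{p/4}$ and, for each $5\le l\le m$, a monomial $\kappa_l\kappa_3^a\kappa_4^b$ with $l+3a+4b=p$. Their gradients at $\kappa^+$ span all directions in the variables $\kappa_3,\dots,\kappa_m$. Adding a combination of them to a positive multiple of $\omega$ gives a regular $f$ with $\nabla f(\kappa^+)=\nabla h(\kappa^+)$. Euler's identity then gives $f(\kappa^+)=0$, so $f=h+O(\|\kappa-\kappa^+\|^2)$.

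Let $\Gamma^+$ be a correction of $f$ with $\kappa^+\in\mathcal N$. If $\Lambda$ is large, (vi) gives an open cone $U^+$, containing $\kappa^+$ but not $0$, such that

$$\Gamma^+(\kappa)\ge|\kappa|^p\|z(\kappa)-\kappa^+\|^2\qquad\text{on } H_\rho\cap U^+.\tag{5.2}$$

The functions $\Gamma^+$ and $E_yP$ have the same differential at $y^*$. Moving $a_2$ to the right changes them at the rate $w_2/3<0$. Hence there is $\eta>0$ such that every triple with the smaller gap on the left and ratio in $[\rho,\rho+\eta]$ has cumulants in $U^+$ and satisfies

$$\Gamma^+\le-c\,(g-\rho g')(g+g')^{p-1}.\tag{5.3}$$

The reflection $\xi\mapsto-\xi$ gives $\Gamma^-$ and $U^-$.

**(Joining the blocks)** We define closed cones of cumulant vectors of triples in $\mathbb R^d$, each including $0$.

- In $T_0$, some wide coordinate has ratio at least $\rho+\eta$.
- In $T_j^\pm$, coordinate $j$ is wide, has ratio in $[\rho,\rho+\eta]$, and has its smaller gap on the corresponding side.

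Their sums with $V$ are closed, because the total variance bounds both summands.

By (iv) and (v), $T_0+V$ meets $(H_\rho)^d$ only at $0$. So (vii) and (viii) give a corrected function $F_0$ which, apart from the origin, is negative on $T_0+V$ and positive on $(H_\rho)^d$.

Next, $T_j^\pm+V$ meets the closed cone

$$\{\kappa\in(H_\rho)^d:\ \kappa^j\notin U^\pm\}\ \cup\ \{\kappa:\ \kappa^j=0,\ F_0(\kappa)\ge0\}\tag{5.4}$$

only at $0$. To see this, take a nonzero element $\tau+v$. If $\tau\ne0$, its $j$th block is nonzero, and it lies in $U^\pm$ or, by (v), outside $H_\rho$. If $\tau=0$, then $v\notin(H_\rho)^d$ and $F_0(v)<0$. So (vii) gives a regular $f_j^\pm$ which, apart from the origin, is negative on $T_j^\pm$ and positive on (5.4).

On $\Sigma\cap\{\kappa^j=0\}$ we have

$$f_j^\pm(\kappa)>\Gamma^\pm(\kappa^j)\quad\text{or}\quad\Gamma^\pm(\kappa^j)>F_0(\kappa).\tag{5.5}$$

By compactness, (5.5) holds on $\Sigma\cap\{|\kappa^j|\le\eta'\}$ for some $\eta'>0$. Let $G_j^\pm$ be a correction of $f_j^\pm$ for this $\eta'$, and define

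$$F=\min\Big\{F_0,\ \min_{j,\pm}\max\{\Gamma^\pm(\kappa^j),\,G_j^\pm(\kappa)\}\Big\}.\tag{5.6}$$

**(Verification)** Each function in (5.6) is semialgebraic, homogeneous, and locally Lipschitz away from its origin. It is also Lipschitz near its origin, since its derivative in $\kappa_l^j$ is $O(|\kappa|^{p-l})$.

For (a), consider the term $(j,\pm)$ at a point with $\kappa\neq0$. If $|\kappa^j|\le\eta'|\kappa|$, then by (5.5) the term locally either equals $G_j^\pm$ or exceeds $F_0$. Otherwise both functions in the maximum are parametric with the same form, the differential of $|\kappa^j|$. This proves (a).

Statement (b) follows from the sign of $F_0$ on $T_0$, the sign of $G_j^\pm$ on $T_j^\pm$, compactness and (5.3).

For (c), work on $\Sigma\cap(H_\rho)^d$, where $F_0\ge c$ and $\Delta$ is bounded. For small $c$, the compact subset on which $G_j^\pm\le c$ has $\kappa^j\in U^\pm$. There $|\kappa^j|$ is bounded below, and (5.2) applies.

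If $\beta$ is rational, all constants and all points of the sets $\mathcal N$ can be chosen algebraic. Quantifier elimination [2] then describes $F$ with rational coefficients. □

## 6. Algorithm for $\mathrm P(F)$

Take $B=[0,1]^{md}$. The algorithm searches a tree of cubes in the space of means. The next property, proved in Appendix 4, limits the size of this tree.

**Property (ix).** Fix $C_2\ge1$. Given $X\subset\{0,\dots,n\}^d$ with $n\ge1$, a procedure with $O(|X|\log2n)$ operations either finds a triple in $X$ having a wide coordinate with $g>\rho g'+C_2$, or establishes $|X|\le Cn^{d\delta}$.

Put

$$Z=\{y:\ t\in[0,1]^d,\ |\kappa|\le1\},\qquad Z^\circ=\{y\in Z:\ |\kappa|\ge1/2\}.$$

Let $\Pi$ be a rational box containing $Z$, and let $|F|\le C_1$ on $\Pi$. For a cube $Q=a+[0,s]^d$, let $A_Q$ be the affine map of $y$ induced by $\xi_j\mapsto a_j+s\xi_j$. Then $F(A_Qy)=s^pF(y)$. Let $s_0\ge1$ be an integer bound for $|\kappa|$ on $B$. The constant $C_2$ is fixed in the proof of Theorem 2.

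**[Algorithm 1]**

Step 0: Set $s\leftarrow s_0$ and $\mathcal L\leftarrow\{[0,s_0]^d\}$.

Step 1: For each $Q\in\mathcal L$, find and record a point $y_Q\in K\cap A_Q\Pi$. Delete $Q$ if there is none. If $\mathcal L$ is empty or $2C_1s^p\le\varepsilon$, go to Step 4.

Step 2: Apply (ix) to the lower corners of the cubes in $\mathcal L$, divided by $s$. If a triple is found, record the average of its three points $y_Q$ and go to Step 4.

Step 3: For each $Q\in\mathcal L$, apply (i) to $A_Q^{-1}K$ and $Z^\circ$ with accuracy $\varepsilon/s^p$. Record the image under $A_Q$ of any point obtained. Replace each cube by its $2^d$ subcubes of half the side, set $s\leftarrow s/2$, and return to Step 1.

Step 4: Output the best recorded point.

**Theorem 2.** Let $\theta=d\delta/p>1/2$. Algorithm 1 solves $\mathrm P(F)$ to accuracy $\varepsilon\le1$ with $O(\varepsilon^{-\theta})$ subproblems.

**Proof.** **(Validity)** All recorded points are in $K$. Suppose that Step 2 finds three corners having a wide coordinate with $g>\rho g'+C_2s$, and put $u=g+g'\ge s$. Translate one corner to the origin and dilate by $1/u$. The corners then lie in $[-2,2]^d$. The average $\bar y$ of the three points $y_Q$ is carried to within $Cs/u$ of the moment vector of this triple. By Theorem 1(b) and the Lipschitz property,

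$$F(\bar y)\le(-cC_2+C)\,su^{p-1}.$$

Here $c$ and $C$ do not depend on $C_2$. We fix $C_2$ so large that $F(\bar y)<-C_1s^p$.

Let $y^*$ be optimal. At each entry to Step 1, either an $\varepsilon$-optimal point has been recorded, or $y^*\in A_QZ$ for some $Q\in\mathcal L$. This holds initially. Step 3 preserves it, because a point of $A_QZ\setminus A_QZ^\circ$ belongs to $A_{Q'}Z$ for a subcube $Q'$.

In the second case $Q$ is not deleted, and $F(y^*)\ge-C_1s^p$. If the algorithm stops from Step 1, then $y_Q$ is $\varepsilon$-optimal. It cannot stop from Step 2 in this case, since $\bar y$ would be better than $y^*$.

**(Number of subproblems)** A list which passes Step 2 has $O(s^{-d\delta})$ cubes, and then $s^p>\varepsilon/2C_1$. By Theorem 1(a) and (i), each cube costs $O((s^p/\varepsilon)^{1/2})$ subproblems, including the tests of its subcubes. The total is

$$O\Big(1+\varepsilon^{-1/2}\sum_s s^{-p(\theta-1/2)}\Big)=O(\varepsilon^{-\theta}),$$

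since the sum is geometric and is dominated by the smallest $s$. □

## 7. Lower Bounds and the Set of Exponents

**Theorem 3.** Let $r\ge1$ be an integer. A real number $\theta$ is the exponent of some Lipschitz semialgebraic $W$ with $r(W)=r$, on a box of some dimension, if and only if $\theta\ge r/2$. For each such $\theta$, the function can be chosen so that

$$c\,\varepsilon^{-\theta}\le N_W(\varepsilon)\le C\varepsilon^{-\theta}$$

for all small $\varepsilon$.

**Proof.** Necessity is (iii).

**(Lower bound for $F$)** Let $X_n$ be the set of midpoints of the $2^n$ intervals of length $s=\beta^n$ in the Cantor construction on $[0,1]$. For midpoints, the first inequality of (4.1) improves by $s$. So three distinct points of $X_n$ satisfy

$$\rho g'-g\ge s.\tag{7.1}$$

For $a\in(X_n)^d$, let $v_a$ be the moment vector of the point mass at $a$. Then $F(v_a)=0$.

A point of the set $K_0$ in (ii) comes from a distribution on $(X_n)^d$ with no atom heavier than $1/2$. Its cumulant vector $\kappa$ is in $(H_\rho)^d$. Two independent samples are at least $s$ apart with probability at least $1/2$. Hence $\sum_j\kappa_2^j\ge s^2/4$ and $|\kappa|\ge cs$.

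Normalize a marginal with $\kappa^j\ne0$ to have mean zero and cumulants $z(\kappa^j)$. The margin in (7.1) becomes at least $s/|\kappa|$. The triples defining $\kappa^\pm$ have margin zero, so (iv) gives $\Delta(\kappa)\ge c(s/|\kappa|)^2$. By Theorem 1(c),

$$F\ge c\,|\kappa|^{p-4}s^4\ge c\,s^p\qquad\text{on }K_0 .$$

There are $s^{-d\delta}$ points $v_a$. Taking the largest $n$ with $cs^p>\varepsilon$ in (ii) gives $N_F(\varepsilon)\ge c\,\varepsilon^{-d\delta/p}$.

**(Choice of parameters)** The quadratic $W_r(y')=y'_0-\sum_{i=1}^r(y_i')^2$ has $r(W_r)=r$. Discretizing its $r$ squares as in (i) takes $O(\varepsilon^{-r/2})$ subproblems. With (iii), this settles $\theta=r/2$.

Let $\theta>r/2$. As $\beta$ varies, $\delta$ fills an interval, so we can choose $\beta$ with $\theta/\delta$ rational. Then choose $m$, and then $p$ so that $d=p\theta/\delta$ is an integer. Take $A>r+\max_B|F|$ and put

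$$W(y,y')=\min\{F(y),W_r(y')\}\qquad\text{on } B\times[-A,A]\times[-1,1]^r.$$

Minimizing the two functions separately gives the upper bound, by Theorem 2. Fixing $y'=(A,0,\dots,0)$ gives the lower bound.

On a dense open set, $W$ locally equals either $W_r$ or a convex function minus one square. By continuity its Hessian has at most $r$ negative eigenvalues wherever $W$ is $C^2$. Since $W=W_r$ near $y_0'=-A$, we have $r(W)=r$. □

We now pass from counting subproblems to running time. The strong exponential time hypothesis (SETH) [5] implies that, for every $\gamma<1$, satisfiability of CNF formulas in $n$ variables cannot be decided in time $2^{\gamma n}$ times a polynomial in the formula size. Our reduction weights bits geometrically, as Matsui's does [9], and uses the relaxation of Sherali and Adams [12].

**Theorem 4.** Let $\beta$ be rational, let $\theta=d\delta/p>1/2$, and take $F$ with rational coefficients. Consider inputs of length $L$ consisting of a nonempty polytope $S$, given by rational inequalities, and a rational matrix $M$ with $MS\subset B$.

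(a) A point minimizing $F(Mx)$ over $S$ to accuracy $\varepsilon\le1$ can be found in time $\varepsilon^{-\theta}\operatorname{poly}(L,\log(1/\varepsilon))$.

(b) Under SETH, this is impossible with any $\theta'<\theta$ in place of $\theta$.

**Proof.** (a) Run Algorithm 1 with accuracy $\varepsilon/3$. Step 1 solves linear programs, and Step 2 is covered by (ix). Step 3 uses a fixed finite list of rational boxes and convex functions. By the Tarski principle [2], the linear forms occurring there can be chosen algebraic. The ellipsoid method [4] solves each of these subproblems, to accuracy $\varepsilon/3$ in the original scale, in polynomial time. The final comparison of values needs only accuracy $\varepsilon/3$.

(b) Fix a rational $\beta'<\beta$. Take a formula in $dn$ bits $x_{ji}$, where $j\le d$ and $i\le n$, and put $\xi_j=\sum_i(\beta')^ix_{ji}$. Let $J\ge m$ be a constant.

Let $S$ consist of the linear functionals $\tilde E$ on polynomials of degree at most $J$ in the bits which agree, on every set of at most $J$ bits, with a probability distribution. For each clause, require also that $\tilde E$ of the sum of its distinct literals be at least 1. This is a polytope of polynomial size. If it is empty, the formula is unsatisfiable. The criteria are $y_l^j=\tilde E\xi_j^l\in[0,1]$.

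A satisfying assignment gives a point with $F=0$. Appendix 5 shows that, for a suitable $J$, an unsatisfiable formula gives

$$F\ge c\,(\beta')^{np}\qquad\text{on }MS.\tag{7.2}$$

So accuracy $c(\beta')^{np}/3$ decides satisfiability. An algorithm with exponent $\theta'$ would take time $2^{\gamma dn}$ times a polynomial, where

$$\gamma=\frac{\theta'\log\beta'}{\theta\log\beta}.$$

This is less than 1 when $\beta'$ is close to $\beta$. □

## 8. Example

Take $\beta=1/6$ and $d=2p$. Then $\rho=1/4$, and the triples at the threshold are the affine images of $\{0,1,5\}$.

When the side of the cubes is divided by 6, the variation of $F$ on the sets $A_QZ$ is divided by $6^p$. The number of surviving cubes can be multiplied by $2^d=4^p$. Thus the exponent is

$$\theta=\frac{\log4}{\log6}=0.7737\ldots,$$

which is transcendental by the Gelfond–Schneider theorem. The objective has rational coefficients, and its Hessian has at most one negative eigenvalue wherever it is $C^2$.

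Similarly, $\beta=1/8$ gives $\delta=1/3$. So every rational exponent greater than $1/2$ also occurs with rational coefficients.

## 9. Conclusion

The objective of [6] has exponent $1/2$ because, in the range considered, it is parametric at every point. If this property fails only on a lower-dimensional set, any larger exponent can occur. For semialgebraic objectives with $r\ge1$ concave directions, $r$ therefore gives the lower bound $r/2$ and nothing more.

Our objectives are built for the proof and are not Gaussian chance constraint models. They have kinks, and their number of criteria is large and has not been estimated. We do not know whether irrational exponents occur for polynomial objectives. Nor have we characterized the countable set of exponents attainable with rational coefficients.

## Appendix 1. Proofs of Properties (i)–(iii)

**(i)** Cover $Z$ by finitely many boxes, on each of which $W$ is a finite minimum of functions $\varphi-\ell^2$. For each box and each such function, let $q$ run through a grid of mesh $\sqrt\varepsilon$ on the range of $\ell$. Minimize the convex function $\varphi-2q\ell+q^2$ over the part of $K$ in the box. This function exceeds $\varphi-\ell^2$ by $(\ell-q)^2$, which at each point is at most $\varepsilon$ for some $q$. The best point obtained has the required value.

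**(ii)** Put $K_a=\operatorname{conv}(K_0\cup\{v_a\})$. Let $a\ne b$, and take

$$x=\alpha v_a+(1-\alpha)u,\qquad x'=\alpha'v_b+(1-\alpha')u',$$

with $u,u'\in K_0$ and $\alpha,\alpha'>0$. Then $(\alpha'x+\alpha x')/(\alpha+\alpha')\in K_0$. So a convex set disjoint from $K_0$ meets at most one $K_a$.

Answer every subproblem as if $K=K_0$. The points of $\Pi$ better than the answer, or all of $\Pi$ in the infeasible case, form a convex set disjoint from $K_0$. Hence each answer is valid for all but at most one $K_a$. A correct output for $K_a$ lies outside $K_0$, so an output is correct for at most one $a$. Thus $n-2$ subproblems do not suffice.

**(iii)** At a point $y^0$ attaining $r(W)$, take coordinates $u\in\mathbb R^r$ along a tangent subspace where the Hessian is negative definite, and $u_0$ along the gradient. In this affine subspace the level surface is locally a graph $u_0=h(u)$ with $h$ strongly convex. Above the graph, $W-W(y^0)\ge c(u_0-h(u))$.

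Take the points $v_a$ on the graph over a grid of mesh $s$ in a small fixed cube. The concave function $u_0-h(u)$ is at least $cs^2$ at their midpoints, and hence on $K_0$. Apply (ii) with $s=C\sqrt\varepsilon$. □

## Appendix 2. Proofs of Properties (iv)–(vi)

**(iv)** Let $L_i$ be the quadratic equal to 1 at $a_i$ and to 0 at the other two points. For $y$ near $y^*$,

$$E_yL_i^2\ge\tfrac14,\qquad E_y\big[(\xi-a_i)^2L_i^2\big]\le C\|y-y^*\|.$$

The assertion follows.

**(v)** Call a polynomial $\pi$ a *witness* for an open interval $I$ and a distribution $\nu$ if $\pi\le0$ outside $I$ and $\int\pi\,d\nu>0$. Suppose that three intervals have witnesses of degree at most $m$, and that every triple with one point in each has ratio greater than $\rho$. Then no distribution with moments near those of $\nu$ has $\rho$-sparse support. So the cumulants of $\nu$ are outside $H_\rho$.

We use three fixed short intervals about $-1,0,1$, or an affine image of them. After normalization, the distributions $\nu$ in question are those of $\sqrt{1-v}\,\xi+\sqrt v\,\zeta$ with $0<v\le1$. Here $\xi$ is uniform on a standardized triple with ratio at least $\rho$, and $\zeta$ is an independent standard normal variable.

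The measure $(1+x^2)\,d\nu(x)$ has exponential moments, so polynomials are dense in its $L^2$ space. If a polynomial $h$ is close there to the indicator of $I=(l,l')$, then $(x-l)(l'-x)h(x)^2$ is a witness. By compactness, witnesses of bounded degree suffice for $v\ge v_0$, for any fixed $v_0>0$.

For small $v$, let $a_1,a_2,a_3$ be the atoms of $\sqrt{1-v}\,\xi$. They are uniformly bounded and separated. Let $\pi_0$, of degree $n\ge1$, be a witness for $I$ and the standard normal distribution. Consider

$$\pi_0\Big(\frac{x-a_1}{\sqrt v}\Big)(x-a_2)^{2n}(x-a_3)^{2n}.$$

As $v\to0$, its integral against the normal component at $a_1$ stays above a positive constant. Its integrals against the other two components are $O(v^{n/2})$. So it is a witness for $a_1+\sqrt v\,I$ for all $v$ below a uniform $v_0$.

**(vi)** Choose $\eta>0$ so small that the closed $2\eta$-neighborhoods $I_i$ of the $a_i$ are disjoint, and every triple with one point in each has its smaller gap on the left. Let $P_0$ be the monic polynomial of degree 6 which is negative exactly on

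$$(a_1-\eta,a_1)\cup(a_2,a_2+\eta)\cup(a_3-\eta,a_3).\tag{A.1}$$

The derivative $P_0'(a_i)$ has the sign of $w_i$. For a small constant $e>0$, Hermite interpolation gives $h$ of degree at most 5 such that $P=P_0\cdot(h^2+e)$ has the required derivatives.

By continuity, it suffices to treat moment vectors $y$ of distributions with finite $\rho$-sparse support $X$. By (iv) we may put

$$b_1=\min(X\cap I_1),\qquad b_2=\max(X\cap I_2),\qquad b_3=\min(X\cap I_3).$$

Sparsity gives $\sum w_i(b_i-a_i)\ge0$. By (iv), each term is at most $C\|y-y^*\|^{1/2}$. Hence each $b_i$ tends to $a_i$ as $y\to y^*$.

The affine map $\xi\mapsto\xi+\alpha_0+\alpha_1\xi$ sending $b_1,b_2$ to $a_1,a_2$ is therefore close to the identity. It sends $b_3$ to a point not below $a_3$. By the choice of the $b_i$, it sends no point of $X$ into (A.1). Thus

$$\Psi(y,\alpha):=E_yP(\xi+\alpha_0+\alpha_1\xi)\ge0.$$

At $(y^*,0)$ the gradient of $\Psi$ in $\alpha$ vanishes. Its Hessian in $\alpha$ is the negative definite form $-\frac13\sum_i(\alpha_0+\alpha_1a_i)^2$. Consequently

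$$0\le\Psi(y,\alpha)\le E_yP+C\|\alpha\|\,\|y-y^*\|-c\|\alpha\|^2\le E_yP+C\|y-y^*\|^2.\qquad\square$$

## Appendix 3. Proofs of Properties (vii) and (viii)

**(vii)** Put $\psi(\kappa)=\min_{\tau\in T}|\kappa-\tau|^p$. This function is homogeneous and locally Lipschitz, and it vanishes exactly on $T$. It is nonincreasing in each $\kappa_2^j$, since $T+V\subset T$. For small rational $e>0$, the function $\psi+e\omega$ has the required signs on $\Sigma$.

Let $\mathcal D=\sum l\kappa_l^j\,\partial/\partial\kappa_l^j$. Then $\mathcal D\psi=p\psi$ almost everywhere. Mollify $\psi$, and approximate the result in $C^1$ near $\Sigma$ by a rational polynomial $\pi$. On $\Sigma$, this makes $\pi-\psi$, $p\pi-\mathcal D\pi$ and the positive parts of $\partial\pi/\partial\kappa_2^j$ as small as we wish. The gradient of $|\kappa|^p\pi(z(\kappa))$ on $\Sigma$ is

$$\nabla\pi+(p\pi-\mathcal D\pi)\nabla|\kappa|.$$

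Hence $|\kappa|^p\pi(z(\kappa))+e\omega$ is regular and has the required signs.

**(viii)** Translations and dilations act affinely on $y$. So it suffices to consider the compact set where $t=0$ and $\kappa\in\Sigma$.

For $a\in\mathbb R^d$, let $y(s)$ be the translate of $y$ by $sa$. Translation multiplies the $j$th series (4.2) by $e^{sa_ju}$. Therefore $y''(0)=2\sum_ja_j^2\,\partial y/\partial\kappa_2^j$. Since $f$ is constant along $y(s)$,

$$\nabla_y^2f\,[y'(0),y'(0)]=-2\sum_ja_j^2\,\frac{\partial f}{\partial\kappa_2^j}.$$

Thus the Hessian of $f$ is positive definite on the translation directions.

Let $Dz$ be the differential of $z$ as a function of $y$. Its kernel is spanned by the translation directions and the dilation direction. Each form $\ell$ in the statement vanishes on the former and not on the latter. So the common kernel of $Dz$ and $\ell$ consists of the translation directions. The pairs $(y,\ell)$ range over a compact set. By the usual compactness argument (Finsler's lemma),

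$$\nabla_y^2f+2\Lambda\big(\|Dz\|^2+\ell^2\big)\tag{A.2}$$

is uniformly positive definite for all large $\Lambda$.

Now $\hat f$ is the minimum over $\zeta\in\mathcal N$ of $f_\zeta=f+\Lambda|\kappa|^p\|z-\zeta\|^2$. When $z=\zeta$, the Hessian of $f_\zeta+\Lambda\ell^2$ is (A.2). It remains positive definite when $\|z-\zeta\|$ is below a uniform positive bound. If $\mathcal N$ is dense enough, every $\zeta$ attaining the minimum at $y$ satisfies this bound. The other $\zeta$ do not affect the minimum near $y$. □

## Appendix 4. Proof of Property (ix)

Let $u_j$ be the width of $X$ in coordinate $j$, and let $u=u_j$ be the largest width. If $u$ is below a large constant $C_3$, stop. Otherwise we split $X$ as follows, stopping as soon as a tested triple has $g>\rho g'+C_2$ in coordinate $j$.

Test each point together with the two extreme points in coordinate $j$. If all these tests pass, each point is within $u/5+C_2\le u/4$ of an extreme point in that coordinate. So $X$ has a left and a right part, of widths $u',u''\le u/4$, separated by a gap $u-u'-u''\ge u/2$.

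Next test the two ends of each part together with the nearest point of the other part. Coordinate $j$ is wide in these triples too. If they pass, then $u',u''\le\rho(u-u'-u'')+C_2$, and so

$$\frac{u'+u''}2\le\beta u+C_2.$$

Recurse on the two parts. Each split divides a width by at least 4, which gives the operation count.

Put $A=C_2/(1-\beta)$ and $h(u)=\max\{1,u-A\}^\delta$. If $u',u''\ge A+1$, concavity and $2\beta^\delta=1$ give

$$h(u')+h(u'')\le2\big(\beta(u-A)\big)^\delta=h(u).$$

Otherwise $h(u')+h(u'')\le1+(u/4)^\delta\le h(u)$, provided that $C_3$ is large. The other widths do not increase in a split. By induction, if no test fails,

$$|X|\le(C_3+1)^d\prod_jh(u_j)\le Cn^{d\delta}.\qquad\square$$

## Appendix 5. Derivation of (7.2)

Put $\rho'=\beta'/(1-2\beta')<\rho$. By (iv), $\kappa^\pm\notin H_{\rho'}$. Theorem 1(c) and compactness therefore give

$$F\ge c\,|\kappa|^p\qquad\text{on }(H_{\rho'})^d.\tag{A.3}$$

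Take $\tilde E\in S$, and round each $\tilde Ex_{ji}$ to a nearest bit. Let $e_{ji}$ indicate that $x_{ji}$ differs from this bit, and put $\pi_{ji}=\tilde Ee_{ji}\le1/2$. The rounded assignment violates a clause, so $\sum\pi_{ji}\ge1$. Define $\sigma$ by $\sigma^m=\sum_{j,i}\pi_{ji}(\beta')^{im}$. Then $\sigma\ge(\beta')^n$.

Translate the rounded point to the origin and dilate by $1/\sigma$. The variable $\xi_j$ becomes

$$\zeta_j=\sum_i\pm b_ie_{ji},\qquad b_i=(\beta')^i/\sigma,\qquad\text{with }\sum_{j,i}\pi_{ji}b_i^m=1.$$

Let $\bar y$ be the resulting moment vector. Since $F(y)=\sigma^pF(\bar y)$, it suffices to prove $F(\bar y)\ge c$.

Choose a large constant $\tau$, and let $I=\{i:1/\tau\le b_i\le\tau\}$. The constants $c$ and $C$ below do not depend on $\tau$. Take $J$ larger than the number of indices in $I$, which is $O(\log\tau)$. Then the partial sum $\zeta_j^I$ over $I$ is a true random variable, and its support is $\rho'$-sparse.

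Expand $\zeta_j^l$ for $1\le l\le m$, and group the terms by their smallest index $i$. Under $\tilde E$, each product of indicators in this group has a value in $[0,\pi_{ji}]$. So the absolute contributions of the group total at most $C\pi_{ji}b_i^l$. Also $\sum_i\pi_{ji}b_i^l\le C$. It follows that each of the following contributes $O(1/\tau)$:

- the groups with $b_i<1/\tau$;
- the terms with $i\in I$ which contain an index outside $I$;
- the groups with $b_i>\tau$, when $l<m$.

Let $R_j$ be the contribution of the groups with $b_i>\tau$ when $l=m$. Such a group equals $e_{ji}[(\pm b_i+\zeta')^m-(\zeta')^m]$, where $\zeta'$ is the sum over later indices and $|\zeta'|\le b_i/5$. Truncating $\zeta'$ to $J-1$ terms changes its value by $O(\pi_{ji}b_i^m(\beta')^J)$. The truncated expression has a true expectation, which is at least $((4/5)^m-(1/5)^m)\pi_{ji}b_i^m$. Hence, for large $J$,

$$c\sum_{i:\ b_i>\tau}\pi_{ji}b_i^m\le R_j\le C.$$

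We have shown that $\bar y=y'+O(1/\tau)$, where the $j$th block of $y'$ is the moment vector of $\zeta_j^I$ with $R_j$ added to its last entry. The vector $y'$ is bounded. Its cumulants lie in $(H_{\rho'})^d$, because adding $R_j$ is the limit of adding a distant atom of small mass, and a distant atom preserves sparsity.

It remains to bound $|\kappa(y')|$ below. Two independent copies of $\zeta_j^I$ differ in bit $i$ with probability $2\pi_{ji}(1-\pi_{ji})\ge\pi_{ji}$. They are at least $4b_i/5$ apart if $i$ is their first differing bit. So the $m$th central moment of $\zeta_j^I$ is at least $c\sum_{i\in I}\pi_{ji}b_i^m$. Adding $R_j$ and summing over $j$, the $m$th central moments of $y'$ total at least $c$ for large $\tau$.

This total is a polynomial in the cumulants of weighted degree $m$, so $|\kappa(y')|\ge c$. By (A.3) and the Lipschitz property, $F(\bar y)\ge c-C/\tau$. Fixing $\tau$ large, and then $J$, proves (7.2). □
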